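# RESERVE: Tight Bounds on the Bench Needed for Subteam Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bench Selection*: given a team of $t$ people in a social network, and without knowing which $s$ of them will leave, choose a small set of outsiders (a bench) that contains a near-optimal replacement for every possible departure. We fix the task and score replacements as REFORM does, by their gain in an edge-labeled random walk kernel. If the kernel converges with spectral margin $\gamma$, we prove that $(110\ln t/(\gamma\varepsilon))^s$ people suffice to retain a $1-\varepsilon$ fraction of the optimal score, whatever the network size and the number of skills. Our algorithm finds them with at most that many calls to an exact subteam solver. Only the constant 110 can be improved: for every $s$, all $\gamma\le 1/3$ and $\varepsilon\le 1/216$, and all sufficiently large $t$, some weighted network with polylogarithmically many skills needs $(c_0\ln t/(\gamma\varepsilon))^s$ people, where $c_0>0$ is absolute. In contrast, retaining the exact optimum can take $s\binom ts$ people.

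## I. Introduction

Li, Pi, Wu and Tong [1] introduced *Subteam Replacement*, in which several members of a team leave and must be replaced from the surrounding network. Their algorithm REFORM begins once the departure is known. It prunes the candidates who have no tie to the current team and evaluates the others with a graph kernel.

An organization often has to act earlier, because understudies must be vetted and retained before they are needed. This suggests a stronger kind of pruning: *how few outsiders can be kept so that, whoever leaves, a nearly best replacement is among them?*

It is not obvious that there is any useful bound. The kernel values a recruit through walks that run across the remaining team, so each departure changes the ranking of the candidates. The score is also supermodular, so a candidate who is weak alone may belong to the best subteam. Storing one answer for each departure takes up to $s\binom ts$ people.

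We show that the worst-case bench size is governed by the single quantity
$$\Lambda=\frac{\ln t}{\gamma\varepsilon},$$
where $\varepsilon$ is the permitted relative loss and $\gamma$ is the spectral margin by which the kernel converges. This paper makes three contributions.

- **Problem Definition.** We formulate *Bench Selection* for the score of [1] and a fixed task.
- **Algorithm and Analysis.** We give RESERVE, which uses a subteam solver to build a bench of at most $(110\Lambda)^s$ people (Theorem 1). The key fact is that the members of the team have total influence $O(\ln t/\gamma)$ on the score of any replacement.
- **Matching Lower Bound.** For $\gamma\le1/3$, $\varepsilon\le1/216$ and $t$ large in terms of $s,\gamma,\varepsilon$, we construct weighted networks that need $(c_0\Lambda)^s$ people (Theorem 2). The number of skills in these networks grows polylogarithmically with $t$.

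## II. Problem Definition

**Table I. Symbols**

| Symbol | Definition |
|---|---|
| $V$, $n$ | The people in the network, and their number |
| $A$ | Symmetric non-negative matrix of ties |
| $L$, $W$ | Non-negative skill matrix and skill pair relevance matrix |
| $c$ | Decay factor of the kernel |
| $T$, $t$ | The team, and its size |
| $S\subset T$ | A departure, with $s$ members, $1\le s\le\min(t-1,n-t)$ |
| $Q\subseteq V\setminus T$ | A replacement, with $s$ members |
| $\lVert\cdot\rVert$, $\mathbf 1$ | Euclidean or spectral norm, and the all-ones vector |

For skills $i\le j$ and people $u,v$, let
$$Z_{ij}[u,v]=A[u,v]\max\big(L[u,i]L[v,j],\ L[u,j]L[v,i]\big).$$
The kernel of [1] compares $T$ with a set $U\subseteq V$ through the *product graph* on $T\times U$, whose weight matrix is
$$M_U=c\sum_{i\le j}W[i,j]\;Z_{ij}[T,T]\otimes Z_{ij}[U,U].$$
Put $F(U)=\sum_{k\ge1}\mathbf 1^{\top}M_U^k\mathbf 1$. When $|U|=t$, the kernel value is $(t^2+F(U))/t^4$. For $D\subseteq T$ define
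$$g_D(Q)=F\big((T\setminus D)\cup Q\big)-F(T\setminus D),\qquad \mathrm{OPT}_D=\max_Q g_D(Q).$$

Up to the factor $t^4$, $g_S$ is the scoring function of REFORM. Here we follow the convention of [1] that pads a smaller team with isolated dummy members, so walks of length zero cancel. Thus $g_D(Q)$ is the total weight of the walks of positive length in the product graph on $T\times(T\cup Q)$ that meet $T\times Q$ and avoid $T\times D$. It cannot increase when $D$ grows.

An instance has *margin* $\gamma\in(0,1)$ if $\|M_{(T\setminus S)\cup Q}\|\le1-\gamma$ for every departure $S$ and replacement $Q$. Whenever the kernel series of all repaired teams converge, the instance has some positive margin.

**Problem 1 (Bench Selection).**

**Given:** (1) a network $\{A,L\}$, (2) kernel parameters $W$ and $c$, (3) a team $T$, (4) a departure size $s$, and (5) a tolerance $\varepsilon\in[0,1)$;

**Find:** a small *$\varepsilon$-bench*, that is, a set $B\subseteq V\setminus T$ such that every departure $S$ has a replacement $Q\subseteq B$ with $g_S(Q)\ge(1-\varepsilon)\mathrm{OPT}_S$.

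**Lemma 1 (Exact benches).** *A $0$-bench can require $s\binom ts$ people, even with one skill.*

*Proof.* Let $T$ be a clique, give everyone the same skill, and take $c$ small. For each $S$, create $s$ candidates with unit ties to exactly the people in $T\setminus S$. After departure $S$, these candidates are tied to all remaining members, and every other candidate misses one. They therefore form the unique optimum. ∎

From now on $\varepsilon>0$.

## III. Proposed Methodology

We first bound how much a replacement can depend on the members who stay. We then use this bound to organize all departures into a small lookup tree.

### A. Influence of Team Members

The algorithm evaluates replacements when fewer than $s$ people have left. The resulting teams are oversized, so we check that their series converge.

**Lemma 2 (Convergence before the departure).** *If the margin is $\gamma$ and $t\ge4s/\gamma$, then $\|M_{T\cup Q}\|\le1-\gamma/2$ for every replacement $Q$.*

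*Proof.* Let $x$ be a non-negative unit Perron vector of $M=M_{T\cup Q}$. Choose $S$ uniformly at random and zero the coordinates of $x$ in $T\times S$. The quadratic form of the resulting vector is at most $1-\gamma$. Each term of $x^\top Mx$ survives with probability at least $1-2s/t\ge1-\gamma/2$. Hence
$$(1-\gamma/2)\|M\|\le1-\gamma\le(1-\gamma/2)^2.\qquad∎$$

Given $D$ and $Q$, define the *influence* of a member $v\in T\setminus D$ by
$$\iota(v)=1-g_{D\cup\{v\}}(Q)/g_D(Q),$$
with $\iota(v)=0$ if $g_D(Q)=0$. This is the fraction of the score carried by walks that meet $T\times\{v\}$. For $S\supseteq D$, the union bound gives
$$g_S(Q)\ \ge\ \Big(1-\sum_{v\in S\setminus D}\iota(v)\Big)g_D(Q).\tag{1}$$

**Lemma 3 (Total influence).** *Under the assumptions of Lemma 2, $\sum_{v\in T\setminus D}\iota(v)\le19\ln t/\gamma$ for all $D$ and $Q$.*

*Proof.* Assume $g_D(Q)>0$. Let $M=M_{(T\setminus D)\cup Q}$, and obtain $M_0$ by zeroing the rows and columns in $T\times Q$. Put
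$$a_k=\mathbf 1^\top(M^k-M_0^k)\mathbf 1\ge0,\qquad \Phi(\xi)=\sum_{k\ge1}a_k\xi^k,$$
so that $\Phi(1)=g_D(Q)$. A walk of length $k$ that meets a recruit meets at most $k$ members of $T\setminus D$ in its second coordinate. The total influence is therefore at most the mean length $\bar k=\sum_k ka_k/\Phi(1)$.

By the resolvent identity,
$$\Phi(\xi)=\xi\,y^\top(M-M_0)y_0,\quad y=(I-\xi M)^{-1}\mathbf 1,\quad y_0=(I-\xi M_0)^{-1}\mathbf 1.\tag{2}$$

Take $\xi=1/(1-\gamma/4)$. Lemma 2 gives $\|\xi M_0\|\le\|\xi M\|\le1-\gamma/4$. The dimension is at most $2t^2$, so every entry of $y$ and $y_0$ is at most $4\sqrt2\,t/\gamma\le\sqrt2\,t^2$. Since $M-M_0$ is non-negative,
$$\Phi(\xi)\le2t^4\xi a_1\le2t^4\xi\,\Phi(1).$$
Jensen's inequality gives $\xi^{\bar k}\le\Phi(\xi)/\Phi(1)$. Using $\ln\xi\ge\gamma/4$ and $t\ge4$, we obtain
$$\bar k\le1+\frac4\gamma\ln(2t^4)\le\frac{19\ln t}{\gamma}.\qquad∎$$

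### B. RESERVE: Preparing for All Departures

An *$\alpha$-solver* takes a set $D\subset T$ with $|D|\le s$ and returns a replacement $Q_D$ with $g_D(Q_D)\ge\alpha\,\mathrm{OPT}_D$. Exhaustive search is a $1$-solver, and it examines polynomially many replacements for fixed $s$.

We use a fault-tolerant lookup tree, as in [4], [5]: store a solution, then branch on the failures that would damage it. Branching on every member of influence above $\varepsilon/s$ gives only the bound $(O(s\Lambda))^s$. To remove the factor $s^s$, we branch on groups of members.

Fix a positive integer $K$. A *pattern* is a nonempty set of positive integers $r_1<\dots<r_j$ such that
$$r_j\le jK\qquad\text{and}\qquad r_i>iK\ \text{ for all }i<j.$$

> **Algorithm 1: RESERVE**
>
> **Input:** an instance, an $\alpha$-solver, and $K$.
> **Output:** a bench and a lookup tree.
>
> 1. Create a root labeled $D=\emptyset$.
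> 2. At each node $D$, call the solver to obtain $Q_D$.
> 3. Rank $T\setminus D$ by decreasing influence on $g_D(Q_D)$.
> 4. For each pattern of at most $s-|D|$ of these ranks, create a child by adding the corresponding members to $D$. Process it from step 2.
> 5. Return the tree and the union of all the sets $Q_D$.

> **Algorithm 2: Lookup**
>
> **Input:** the tree and a departure $S$.
> **Output:** a replacement from the bench.
>
> 1. Start at the root.
> 2. At node $D$, let $r_1<r_2<\cdots$ be the ranks of $S\setminus D$.
> 3. If there is no $j$ with $r_j\le jK$, return $Q_D$.
> 4. Otherwise take the least such $j$, move to the child for $\{r_1,\dots,r_j\}$, and repeat from step 2.

**Lemma 4 (Validity of Lookup).** *If the total influence at every node is at most $\varepsilon K$, then Lookup returns a replacement of score at least $(1-\varepsilon)\alpha\,\mathrm{OPT}_S$.*

*Proof.* Each move enlarges $D$ within $S$, so Lookup stops after at most $s$ moves. At the final node, $r_j>jK$ for all $j$. The influence at rank $r_j$ is then at most the average influence at ranks $(j-1)K+1,\dots,jK$. These blocks are disjoint, so $S\setminus D$ has total influence at most $\varepsilon$. By (1),
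$$g_S(Q_D)\ge(1-\varepsilon)g_D(Q_D)\ge(1-\varepsilon)\alpha\,\mathrm{OPT}_D\ge(1-\varepsilon)\alpha\,\mathrm{OPT}_S.\qquad∎$$

**Lemma 5 (Size of the tree).** *The tree has at most $2(eK)^s$ nodes, and the bench has at most $(2eK)^s$ people.*

*Proof.* Encode a pattern of size $j$ by its indicator string of length $jK$. This string has $j$ ones, while for $0<i<j$ its prefix of length $iK$ has fewer than $i$ ones. The encoding is therefore prefix-free.

Concatenating the strings along a path from the root maps the nodes with $|D|=i$ injectively to strings of length $iK$ with $i$ ones. The number of nodes is at most
$$\sum_{i=0}^s\binom{iK}{i}\le\sum_{i=0}^s(eK)^i\le2(eK)^s.$$
Each node contributes $s$ people, and $2s\le2^s$. ∎

**Theorem 1 (Upper bound).** *Every instance with margin $\gamma$ has an $\varepsilon$-bench of at most $(110\Lambda)^s$ people. It can be built with at most that many calls to a $1$-solver. With an $\alpha$-solver, the same bounds hold and the guarantee becomes $(1-\varepsilon)\alpha$.*

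*Proof.* If $t\ge4s/\gamma$, apply Lemmas 3–5 with $K=\lceil19\Lambda\rceil\le20\Lambda$. Otherwise call the solver on every departure. This stores at most $s\binom ts\le(8e/\gamma)^s\le(110\Lambda)^s$ people. ∎

The logarithm disappears if the convergence assumption is strengthened or the guarantee is weakened.

**Corollary 1.** *A set of at most $(28/(\gamma\varepsilon))^s$ people suffices in either of these cases:*

1. *Every row sum of every $M_{T\cup Q}$ is at most $1-\gamma$.*
2. *The margin is $\gamma$, and we ask only for a $1-\varepsilon$ fraction of the best kernel value of the whole repaired team.*

*Proof.* In case 1, at $\xi=1$ we have $My=y-\mathbf 1\le(1/\gamma-1)\mathbf 1$. Thus $dy/d\xi=(I-M)^{-1}My\le(1/\gamma-1)y$, and likewise for $y_0$. Differentiating (2) gives $\bar k\le2/\gamma$.

In case 2, we may assume $t\ge4s/\gamma$, as in Theorem 1. Replace $g_D(Q)$ throughout by $\Psi=t^2+F((T\setminus D)\cup Q)$. Monotonicity in $D$ and (1) still hold. The total influence is at most
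$$\frac{\sum_{k\ge0}(k+1)\mathbf 1^\top M^k\mathbf 1}{\Psi}=\frac{\mathbf 1^\top(I-M)^{-2}\mathbf 1}{\Psi}\le\frac2\gamma\cdot\frac{\mathbf 1^\top(I-M)^{-1}\mathbf 1}{\Psi}\le\frac4\gamma .$$
In both cases, apply Lemmas 4 and 5 with $K=\lceil4/(\gamma\varepsilon)\rceil$. ∎

## IV. Worst-Case Evaluation

We now show that no method can improve Theorem 1 beyond its constant. In the construction, a recruit's score comes from walks that cross $\Theta(\ln t)$ layers of the team. Each layer has $\Theta(s/\varepsilon)$ cells, and each cell has $\Theta(1/\gamma)$ people. Each candidate is adapted to one departure.

Fix $s\ge1$, $\gamma\le1/3$ and $\varepsilon\le1/216$. Set
$$b=\lfloor1/\gamma\rfloor-1,\qquad\theta=\frac1{4(b+1)},$$
and let $m$ be the largest power of two not exceeding $s/(108\varepsilon)$. Then
$$b\ge\max\Big(2,\frac1{3\gamma}\Big),\qquad4\theta\ge\gamma,\qquad m>\frac{s}{216\varepsilon}\ge s.\tag{3}$$
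Let $h$ be a large integer, with $2^h\ge\max(m,s^2)$, and put $d=s2^h/m$.

### A. The Departures

A *cell* is a pair $(j,x)$ with $j\in\{1,\dots,s\}$ and $x\in\{0,1\}^h$. Each cell has $b$ *positions*. Cells with the same $j$ and the same last $h-\log_2m$ bits form a *layer*. This gives $d$ layers of $m$ cells each, which we number $1,\dots,d$ in any order.

We use the Gilbert–Varshamov bound [6]: for $0<\delta\le1/2$, some subset of $\{0,1\}^s$ has at least $2^{s(1-H(\delta))}$ words and pairwise Hamming distances at least $\delta s$. Here $H$ is the binary entropy. Choose such a code $C_i$ for $\delta_i=2^{-1-i/4}$, for each $i=1,\dots,h$.

Let $\mathcal S$ consist of all sets formed by taking one position from each of $s$ cells $(1,x_1),\dots,(s,x_s)$, where for every $i$ the $i$-th bits of $x_1,\dots,x_s$ form a word of $C_i$. This is a multilevel code in the sense of [7]. The absolute constant $H_*=\sum_{i\ge1}H(\delta_i)$ is finite, and
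$$(2^{-H_*}b2^h)^s\le|\mathcal S|\le(b2^h)^s.\tag{4}$$

Each $S\in\mathcal S$ assigns a weight to every cell:
$$\psi_S(j,x)=\begin{cases}s&\text{if }x=x_j,\\ \min(s,2^{i/4})&\text{if $x$ first differs from $x_j$ at bit $i$.}\end{cases}$$
A position has the weight of its cell. All weights are at least 1. Let $\nu_{S,\lambda}$ be the mean of $\psi_S^2$ over layer $\lambda$.

**Lemma 6 (Cell weights).** *For every $S\in\mathcal S$:*

1. *The weights of the cells in any layer sum to at most $3m$.*
2. *$\prod_{\lambda=1}^d\nu_{S,\lambda}\le4^d$.*
3. *Every other $S'\in\mathcal S$ satisfies $\sum_{v\in S'\setminus S}\psi_S(v)\ge s/2$.*

*Proof.* (1) In a layer with first coordinate $j$, exactly $m2^{-i}$ cells first differ from $x_j$ at bit $i$, for each $i\le\log_2m$. One cell remains. The sum is at most $m\sum_{i\ge1}2^{-3i/4}+s\le3m$.

(2) The mean of $\psi_S^2$ over all cells is at most $\sum_{i\ge1}2^{-i/2}+s^22^{-h}\le4$. Apply the AM–GM inequality to the layer means.

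(3) If $S$ and $S'$ use the same cells, then some position of $S'\setminus S$ has weight $s$. Otherwise let $i$ be the first level at which their codewords differ. At least $\max(1,\delta_is)$ of the $s$ strings first differ at bit $i$. Each contributes $\min(s,2^{i/4})$, for a total of at least $s/2$. ∎

### B. The Network

Take $c=1$ and $W[i,j]=1$ for all $i\le j$. Each person has one skill, at level 1. There is a skill for each position, a skill $\chi_S$ for each $S\in\mathcal S$, and two further skills, *in* and *out*.

Put $\psi_\emptyset\equiv1$ and $\nu_{\emptyset,\lambda}=1$. For each $S\in\mathcal S\cup\{\emptyset\}$ we build a chain $X_S$, whose people carry numbers $\sigma_S$.

| Layer | People | Skill | $\sigma_S$ |
|---|---|---|---|
| $-1$ (only if $S\ne\emptyset$) | one proxy $p_S$ | $\chi_S$ | $1$ |
| $0$ | one contact $o_S$ | *in* | $1$ |
| $\lambda=1,\dots,d$ | one for each position $u\notin S$ of the layer | $u$ | $\psi_S(u)/\sqrt{bm\,\nu_{S,\lambda}}$ |
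| $d+1$ | $N=64^d$ people | *out* | $1/N$ |

Within a chain, two people in the same cell have a tie of weight $(b+1)^{-1/2}$. People $u,v$ in consecutive layers have a tie of weight $\sqrt{\theta\sigma_S(u)\sigma_S(v)}$. The team $T$ is the disjoint union of the chains, together with any number of isolated members.

We identify each $S\in\mathcal S$ with the departure of the people at those positions *in the chain $X_\emptyset$*.

Call a vertex of the product graph *aligned* if its two people have the same skill. Two ties yield product edges exactly when their unordered skill pairs agree. Hence aligned vertices are adjacent only to aligned vertices.

The aligned part of $X_S\times X_{S'}$ is again layered. Each cell is a clique on its positions outside $S\cup S'$, with edge weight $1/(b+1)$. The block between consecutive layers is
$$\theta\,z_\lambda z_{\lambda+1}^\top,\qquad z_\lambda(u,u')=\sqrt{\sigma_S(u)\sigma_{S'}(u')}.\tag{5}$$
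For $\lambda\le d$, Cauchy–Schwarz gives $\|z_\lambda\|\le1$. Layer $d+1$ has $N^2$ vertices, so $\|z_{d+1}\|=1$ and $\mathbf 1^\top z_{d+1}=N$.

**Lemma 7 (Margin).** $\|M_T\|\le1-3\gamma/2$.

*Proof.* On the aligned part, the edges within layers have norm at most $(b-1)/(b+1)=1-8\theta$. By (5), the edges between layers have norm at most $2\theta$. The total is at most $1-6\theta\le1-3\gamma/2$.

A vertex with distinct skills $(i,j)$ is adjacent only to vertices with skills $(j,i)$. Let $A_{ij}$ be the block of ties in $T$ between these two skills. The corresponding bipartite part of the product graph has norm $\|A_{ij}\otimes A_{ij}^\top\|=\|A_{ij}\otimes A_{ij}\|$. The last matrix is a submatrix of the aligned part, so the same bound applies. ∎

For $S,S'\in\mathcal S$, let $Y_S(S')$ be one plus the total weight of all walks from $(o_S,o_\emptyset)$ in $M_{T\setminus S'}$, the trivial walk included.

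**Lemma 8 (Separation).** *If $h$ is large enough in terms of $s,\gamma,\varepsilon$, then $Y_S(S')<(1-\varepsilon)Y_S(S)$ for all distinct $S,S'\in\mathcal S$.*

*Proof.* The proof is in the Appendix. ∎

### C. The Lower Bound

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. For all $s\ge1$, $\gamma\le1/3$ and $\varepsilon\le1/216$, and all $t\ge t_0(s,\gamma,\varepsilon)$, there is an instance with team size $t$ and margin $\gamma$ in which every $\varepsilon$-bench has at least $(c_0\Lambda)^s$ people. For fixed $s,\gamma,\varepsilon$, the instance uses $O(\ln^st)$ skills.*

*Proof.* For each $S\in\mathcal S$, create $s$ candidates of *type $S$*. Each has skill $\chi_S$ and a single tie, of weight $\eta/Y_S(S)$, to $o_\emptyset$. By Lemma 7 and continuity, the instance has margin $\gamma$ for all small $\eta>0$.

The only tie in $T$ with skill pair $\{\chi_S,\textit{in}\}$ joins $p_S$ and $o_S$. A candidate $q$ of type $S$ therefore adds exactly two product edges,
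$$(p_S,q)\sim(o_S,o_\emptyset)\qquad\text{and}\qquad(o_S,q)\sim(p_S,o_\emptyset),$$
each of weight $\sqrt\theta\,\eta/Y_S(S)$. At $\eta=0$, all these endpoints except $(o_S,o_\emptyset)$ are isolated. Apply (2) with $\xi=1$ and $y=y_0+O(\eta)$. Writing $S(q)$ for the type of $q$, we get
$$g_{S'}(Q)=2\sqrt\theta\,\eta\sum_{q\in Q}\frac{Y_{S(q)}(S')}{Y_{S(q)}(S(q))}+O(\eta^2).$$

The sum equals $s$ when $Q$ consists of the candidates of type $S'$. By Lemma 8, it is less than $(1-\varepsilon)s$ when $Q$ contains none of them. There are finitely many choices of $S'$ and $Q$. So for small $\eta$, every $\varepsilon$-bench contains a candidate of every type.

It remains to express $|\mathcal S|$ in terms of $t$. The chains contain at most $(|\mathcal S|+1)(dmb+64^d+2)$ people. By (4), $|\mathcal S|\le(bmd/s)^s$, so this total is at most $100^d$ for large $d$.

Given a large $t$, choose the largest $h$ with $100^d\le t$, and pad $T$ to size $t$. Increasing $h$ by one doubles $d$, so $d>(\ln t)/10$. By (3),
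$$b2^h=\frac{bdm}{s}\ge\frac{\Lambda}{6480}.$$
Now (4) gives the bound with $c_0=2^{-H_*}/6480$. The number of skills is $dmb+|\mathcal S|+2=O(\ln^st)$. ∎

## V. Related Work

**Team Replacement.** Kernel-based replacement of one member, together with the pruning of candidates who have no tie to the team, is due to [2]. The kernel and subteam score studied here come from [1]. In both papers, the number of surviving candidates can grow with the network. GENIUS [3] uses a learned objective and restricts its search to learned clusters. None of these papers bounds, independently of $n$, the size of a candidate set that serves all departures. We know of no earlier bound of that kind below $s\binom ts$.

**Robust Teams and Summaries.** Robust and recoverable team formation [8], [9] choose a team whose skill coverage survives losses or can be restored cheaply. Deletion-robust submodular maximization [10] keeps a summary that tolerates the deletion of selectable items. In our setting the objective is supermodular, and the deletions occur in the team, where they change the value of every candidate.

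**Sensitivity Oracles.** The idea of storing a solution at each node and branching on failures is taken from the lookup trees of Chechik et al. [4] and Bilò et al. [5]. Their solutions are paths. A kernel score can depend on all $t$ members, which is why we need Lemma 3 and the branching on patterns.

**Representative Families.** Suppose each solution is a set of $K$ elements and is destroyed when any of them fails. Bollobás's theorem [11] implies that $\binom{K+s}{s}$ solutions suffice against $s$ failures, and Monien [12] used such families algorithmically. For large $K$ this is about $K^s/s!$. One might expect the same saving when total influence is bounded. Theorem 2 rules out a factor of $1/s!$, because $c_0$ does not depend on $s$.

## VI. Conclusion

We asked how many outsiders a team must keep in reserve before it knows who will leave. For the REFORM score with $\gamma\le1/3$, $\varepsilon\le1/216$ and sufficiently large teams, the worst-case answer is
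$$\left(\Theta\!\left(\frac{\ln t}{\gamma\varepsilon}\right)\right)^{s},$$
with absolute constants. The upper bound holds for all team sizes and parameters. It improves on storing every answer only for large teams, and we have not tested it experimentally. The lower bound uses a growing number of skills, and the optimal bench size for a fixed number of skills remains open.

## Appendix

**Proof of Lemma 8.** Fix $S$, and write $\psi=\psi_S$ and $\nu_\lambda=\nu_{S,\lambda}$. The walks counted by $Y_S(S')$ start at layer 0 of the aligned part of $X_S\times(X_\emptyset\setminus S')$. This graph is obtained from the one for departure $S$ by deleting the positions in $S'\setminus S$.

Let $f(S')$ be the total weight of those walks that reach layer $d+1$. The other walks stay in a graph with at most $dmb+1$ vertices and norm at most $1-\gamma$. Hence, for every $S'\in\mathcal S$,
$$f(S')\le Y_S(S')\le f(S')+J,\qquad J=1+\frac{\sqrt{dmb+1}}{\gamma}.\tag{6}$$

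*Step 1: decomposition by layers.* Let $\Gamma_\lambda=(I-P_\lambda)^{-1}$, where $P_\lambda$ is the matrix of edges inside layer $\lambda$. Put $\tau_\lambda=z_\lambda^\top\Gamma_\lambda z_\lambda$. By (5), the walks whose successive layers are $0,\lambda_1,\dots,\lambda_k$ have total weight
$$\theta^k\,\tau_{\lambda_1}\cdots\tau_{\lambda_{k-1}}\;z_{\lambda_k}^\top\Gamma_{\lambda_k}\mathbf 1.\tag{7}$$
Deleting vertices increases none of these factors. If the sequence reaches $d+1$, then each of $\tau_1,\dots,\tau_d$ occurs at least once. Therefore
$$f(S')\le f(S)\prod_{\lambda=1}^d\frac{\tau_\lambda(S')}{\tau_\lambda(S)}.\tag{8}$$

*Step 2: the effect of deletions.* The walks inside a cell with $r$ surviving positions have total weight
$$\phi(r)=\frac{r}{1-(r-1)/(b+1)}=\frac{r(b+1)}{b+2-r}.$$
On a cell of layer $\lambda$, the squared entries of $z_\lambda$ equal $\psi/(bm\sqrt{\nu_\lambda})$. Thus, for $1\le\lambda\le d$,
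$$\tau_\lambda=\frac1{bm\sqrt{\nu_\lambda}}\sum_{\text{cells }\omega\text{ of layer }\lambda}\psi(\omega)\,\phi(r_\omega).\tag{9}$$

Each of $S$ and $S'$ meets a cell at most once, so $r_\omega\ge b-2$. We have $\phi(b)=b(b+1)/2$ and
$$\frac{\phi(b-1)}{\phi(b)}=\frac{2(b-1)}{3b}\in\Big[\frac13,\frac23\Big],\qquad\frac{\phi(b-1)-\phi(b-2)}{\phi(b)}=\frac{b+2}{6b}>\frac16 .$$
Each deletion therefore lowers $\phi$ by at least $\phi(b)/6$.

The positions of $S'\setminus S$ lie in distinct layers. By (9) and Lemma 6(1), deleting $v$ multiplies the $\tau$ of its layer by at most $1-\psi(v)/(18m)$. For $S'\ne S$, inequality (8) and Lemma 6(3) now give
$$f(S')\le e^{-s/(36m)}f(S)\le e^{-3\varepsilon}f(S)\le(1-2\varepsilon)f(S).\tag{10}$$

*Step 3: the walks that cross the chain dominate.* Under departure $S$, every cell keeps at least $b-1$ positions. Since $\psi\ge1$, equation (9) gives $\theta\tau_\lambda(S)\ge1/(24\sqrt{\nu_\lambda})$. Apply (7) to the sequence $0,1,\dots,d+1$ and use Lemma 6(2):
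$$f(S)\ge\theta N\prod_{\lambda=1}^d\frac1{24\sqrt{\nu_\lambda}}\ge\theta\Big(\frac{64}{48}\Big)^d.$$
This grows exponentially in $d$, whereas $J=O(\sqrt d)$. So for large $h$ we have $J<\varepsilon f(S)$, uniformly in $S$. Combining (6) and (10),
$$Y_S(S')\le(1-2\varepsilon)f(S)+J<(1-\varepsilon)f(S)\le(1-\varepsilon)Y_S(S).\qquad∎$$
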